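\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\rb}{\bar\rho}
\begin{document}

\title{Joint Source-Channel Coding with Correlated Interference: The Distortion Region of the Gaussian Cognitive Radio Channel in Weak Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian source is sent, at matched bandwidth, over a Gaussian channel whose interference is correlated with the source and known to the transmitter. Huang and Narayanan bounded the distortion for this problem and for its cognitive radio extension, where the interference is a coded signal meant for a primary receiver. Their bounds do not meet in general. We determine the entire distortion region of the extension when the cross gain into the primary receiver has magnitude at most one, for all powers, all values of the other cross gain, and all correlations $|\rho|<1$. Special cases include the original problem and the multiple access channel in which one encoder knows both sources. We prove two further exact results under explicit conditions. For the original problem with an SNR unknown to the transmitter, we find all distortion profiles achievable over an interval of noise levels. For $0<|\rho|<1$, this covers any fixed compact interval once the power is large enough. In strong interference, we give a scheme that attains points of the Huang--Narayanan outer bound whenever three inequalities hold.
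\end{abstract}

\section{Introduction and Problem Statement}
Let $(V_1^n,V_2^n)$ consist of $n$ i.i.d.\ pairs of jointly Gaussian variables with zero means, unit variances and correlation $\rho$, where $|\rho|<1$. Changing the sign of $V_2$ if necessary, we take $\rho\ge0$ and write
\begin{equation}
V_2=\rho V_1+\rb W,\qquad \rb=\sqrt{1-\rho^2},
\end{equation}
with $W\sim\mathcal N(0,1)$ independent of $V_1$. In the problem of Huang and Narayanan \cite{HN}, the source is $V_2$ and the interference is $S=\sigma_SV_1$, with $\sigma_S>0$. The encoder sees both sequences and sends $X^n$ with $\E\|X^n\|^2\le nP$, $P>0$. The receiver observes
\begin{equation}\label{eq:p2p}
Y^n=X^n+S^n+Z^n,\qquad Z^n\sim\mathcal N(0,NI),
\end{equation}
and estimates $V_2^n$.

In the generalized cognitive radio channel, also studied in \cite{HN}, the interference comes from a primary transmitter that has its own receiver:
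\begin{equation}\label{eq:cog}
Y_1^n=X_1^n+h_2X_2^n+Z_1^n,\qquad Y_2^n=h_1X_1^n+X_2^n+Z_2^n .
\end{equation}
Here $X_1^n$ is a function of $V_1^n$, $X_2^n$ is a function of $(V_1^n,V_2^n)$, $\E\|X_j^n\|^2\le nP_j$, and $Z_j^n\sim\mathcal N(0,I)$. All noises are independent of the sources. Receiver $j$ incurs the distortion $d_j=\frac1n\E\|V_j^n-\widehat V_j^n\|^2$. A pair $(D_1,D_2)$ is achievable if, for every $\varepsilon>0$, some code of some length has $d_j\le D_j+\varepsilon$ for $j=1,2$.

For \eqref{eq:p2p}, it is shown in \cite{HN} that
\begin{equation}\label{eq:old}
D\ge\max\left\{\frac{\rb^2}{1+P/N},\ \frac{1}{1+(\sqrt P+\rho\sigma_S)^2/N}\right\},
\end{equation}
and two schemes, one of them hybrid digital-analog (HDA), come close to this bound numerically. For \eqref{eq:cog} in weak interference, $|h_2|\le1$, the inner and outer bounds reported there agree at $\rho=0$ and separate as $\rho$ grows. For very strong interference, that paper asks for a scheme that is optimal at $\rho=0$ and also benefits from correlation.

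Our results are expressed through one function. For $g,w\ge0$, let $t=\rb g-\rho w$ and
\begin{equation}\label{eq:Phi}
\Phi(g,w)=\begin{cases}
\dfrac{1}{1+g^2+w^2}, & t\le0,\\[2mm]
\dfrac{1+t^2}{1+g^2+w^2}, & t>0,\ wt<\rho,\\[2mm]
\dfrac{\rb^2}{1+w^2}, & t>0,\ wt\ge\rho.
\end{cases}
\end{equation}
For $Q\in[0,P_2]$ and $\theta\in[0,\pi]$, let
\begin{equation}\label{eq:s}
s_1=\big|\sqrt{P_1}+h_2\sqrt{P_2-Q}\,e^{\mathrm i\theta}\big|,\qquad
s_2=\big|h_1\sqrt{P_1}+\sqrt{P_2-Q}\,e^{\mathrm i\theta}\big| .
\end{equation}
The main result, Theorem~\ref{th:weak}, states that for $|h_2|\le1$ the distortion region of \eqref{eq:cog} is exactly the union over $(Q,\theta)$ of the sets
\begin{equation}\label{eq:region}
D_1\ge\frac{1+h_2^2Q}{1+h_2^2Q+s_1^2},\qquad D_2\ge\Phi(s_2,\sqrt Q).
\end{equation}
Theorem~\ref{th:mis} gives the exact tradeoff for \eqref{eq:p2p} over an interval of noise levels, provided that $\rho>0$ and the interval satisfies an explicit condition. Theorem~\ref{th:strong} gives optimal distortion pairs for $|h_2|>1$ under three explicit inequalities. In the interior of the very strong regime, these hold, for each $Q>0$, on an interval of correlations starting at zero.

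Section~\ref{sec:rel} reviews related work. Sections~\ref{sec:ob} and~\ref{sec:scheme} develop the outer bound and the matching scheme. Section~\ref{sec:mis} treats SNR mismatch, Section~\ref{sec:cog} treats the cognitive radio channel, and Section~\ref{sec:con} concludes. Logarithms are natural.

\section{Related Work}\label{sec:rel}
When source and interference are independent, dirty paper coding \cite{Costa} removes the effect of the interference. Wilson \emph{et al.} \cite{WNC} gave an HDA version of this code, and \cite{HN} superimposed it on an analog signal. We use the same construction in Section~\ref{sec:scheme}, with different analog coefficients. Abou Saleh \emph{et al.} \cite{AAC} developed layered schemes and genie-aided bounds for correlated interference with fading and unequal bandwidths. Sutivong \emph{et al.} \cite{SCCK} solved the case in which the receiver wants the interference itself, and Tian \emph{et al.} \cite{TBS} allowed the encoder's observation of it to be noisy. In these works the interference is not the output of an encoder.

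Setting $P_1=0$ in \eqref{eq:cog} gives the broadcast of a bivariate Gaussian source. Bross \emph{et al.} \cite{BLT} proved an outer bound for that problem, and Tian \emph{et al.} \cite{TDS} showed it to be tight. Song \emph{et al.} \cite{SCT} extended the solution to a vector source at the strong receiver, using analog transmission with Wyner--Ziv and dirty paper coding. These are the closest exact results. Our converse follows them in conditioning on the weak receiver's source and applying the entropy power inequality. With $P_1>0$ the receivers see different mixtures of two inputs, so the channel is in general not degraded, and the dependence between the inputs must also be optimized.

Setting $h_1=h_2=1$ gives the multiple access channel with an unlimited one-way conference link. Bross and Laufer \cite{BL} found necessary and sufficient conditions for this problem that agree at high SNR. Theorem~\ref{th:weak} gives the region at every SNR.

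For independent messages, the capacity region of \eqref{eq:cog} was found in \cite{WVA,JV} for weak interference and in \cite{MYK} for very strong interference. Our bound on $D_1$ adapts their converses. Letting the primary receiver decode a dirty paper codeword, as we do in strong interference, is an idea used by Rini \emph{et al.} \cite{RTD}. Our random coding analysis is that of Minero \emph{et al.} \cite{MLK}.

\section{Outer Bounds}\label{sec:ob}
\subsection{A Bound from Two Mutual Informations}
Put $\sigma^2=1+g^2+w^2$. For $0\le\omega\le w$, define
\begin{equation}\label{eq:J}
J(\omega)=\frac{\sigma^2-(\rho g+\rb\omega)^2}{\sigma^2(1+w^2-\omega^2)}
=\frac{\rb^2}{1+w^2}+\frac{\big(\rho(1+w^2)-\rb g\omega\big)^2}{(1+w^2)\,\sigma^2\,(1+w^2-\omega^2)} .
\end{equation}
The second equality follows by expanding. Since $(\rho g+\rb w)^2+t^2=g^2+w^2$, the case $\omega=w$ reads
\begin{equation}\label{eq:gap}
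J(w)=\frac{1+t^2}{\sigma^2}=\frac{\rb^2}{1+w^2}+\frac{(\rho-wt)^2}{(1+w^2)\sigma^2}.
\end{equation}
Thus $\Phi$ is continuous. It is nonincreasing in $g$, because in the middle case the $g$-derivative of $(\rho g+\rb w)/\sigma$ has the sign of $\rho-wt>0$. Also
\begin{equation}\label{eq:genie}
\Phi(g,w)\ge\rb^2/(1+w^2),
\end{equation}
and for $\rho>0$ equality holds only in the third case of \eqref{eq:Phi}. This follows from \eqref{eq:gap} and, when $t\le0$, from $\sigma^2\le1+w^2/\rb^2$.

\begin{lemma}\label{lem:ob}
Suppose that an observation $Y^n$ satisfies
\[
I(V_1^n,W^n;Y^n)\le\tfrac n2\log(1+g^2+w^2),\qquad I(W^n;Y^n|V_1^n)\le\tfrac n2\log(1+w^2).
\]
Then every estimate of $V_2^n$ from $Y^n$ has distortion $d\ge\Phi(g,w)$.
\end{lemma}

\begin{IEEEproof}
The Gaussian rate-distortion bound and its version conditioned on $V_1^n$ give $d\ge1/\sigma^2$ and $d\ge\rb^2/(1+w^2)$. It remains to treat $t>0$, $wt<\rho$. In this case $g>0$.

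We may assume that the estimate has finite, nonzero power. Write it as $mB^n$, with $m>0$ and $\E\|B^n\|^2=n$, and let
\[
y_1=\tfrac1n\E\langle B^n,V_1^n\rangle,\qquad y_2=\tfrac1n\E\langle B^n,W^n\rangle .
\]
The pair $(V_1^n-y_1B^n,\,W^n-y_2B^n)$ has time-averaged second-moment matrix $I-yy^T$. The maximum entropy bound therefore gives $I(V_1^n,W^n;Y^n)\ge-\frac n2\log(1-y_1^2-y_2^2)$, and hence
\begin{equation}\label{eq:disc}
y_1^2+y_2^2\le(g^2+w^2)/\sigma^2<1 .
\end{equation}
Next, $W^n-y_2(B^n-y_1V_1^n)/(1-y_1^2)$ has average power $1-y_2^2/(1-y_1^2)$, and the subtracted term is a function of $(Y^n,V_1^n)$. By the second hypothesis and the maximum entropy bound, this power is at least $1/(1+w^2)$. Equivalently,
\begin{equation}\label{eq:ell}
w^2y_1^2+(1+w^2)y_2^2\le w^2 .
\end{equation}
Applying the Cauchy--Schwarz inequality to \eqref{eq:disc} and \eqref{eq:ell} gives
\begin{equation}\label{eq:tan}
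gy_1+wy_2\le\frac{g^2+w^2}{\sigma},\qquad wg\,y_1+(1+w^2)y_2\le w\sigma .
\end{equation}
Both are equalities at $y=(g,w)/\sigma$. Moreover,
\[
(\rho,\rb)=\frac{\rho-wt}{g}\,(g,w)+\frac tg\,(wg,\,1+w^2),
\]
and both coefficients are positive. Combining \eqref{eq:tan} with these weights yields $\rho y_1+\rb y_2\le\beta$, where $\beta=(\rho g+\rb w)/\sigma$. Therefore
\[
d=1-2m(\rho y_1+\rb y_2)+m^2\ge1-\beta^2=(1+t^2)/\sigma^2 .
\]
\end{IEEEproof}

\subsection{Outer Bound for Fixed Interference}
For $0\le u\le\sqrt P$, define
\begin{equation}
\varphi_N(u)=\Phi\left(\frac{\sigma_S+u}{\sqrt N},\ \sqrt{\frac{P-u^2}{N}}\right).
\end{equation}

\begin{lemma}\label{lem:p2p}
For each encoder for \eqref{eq:p2p} there is a single $u\in[0,\sqrt P]$ such that, for every $N>0$ and every decoder, the distortion is at least $\varphi_N(u)$.
\end{lemma}

\begin{IEEEproof}
Let $u'=\frac1n\E\langle X^n,V_1^n\rangle$ and $u=|u'|$. The average power of $Y^n$ is at most $N+(\sigma_S+u)^2+P-u^2$. That of $X^n-u'V_1^n+Z^n$ is at most $N+P-u^2$. These bound $h(Y^n)$ and $h(Y^n|V_1^n)$, respectively. Subtract $h(Y^n|V_1^n,W^n)=h(Z^n)$ and apply Lemma~\ref{lem:ob}.
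\end{IEEEproof}

\section{Proposed Scheme}\label{sec:scheme}
\subsection{Hybrid Coding}
The following form of hybrid coding \cite{MLK} turns a Gaussian single-letter design into a code for \eqref{eq:cog}. A proof is included in Appendix~\ref{app:code}. One letter may consist of $q$ consecutive samples, in which case powers and distortions are normalized by $q$.

\begin{lemma}\label{lem:code}
Let $(V_1,W,U_1,U_2)$ be zero-mean jointly Gaussian vectors with nonsingular covariance. Assume that $(V_1,U_1)$ is independent of $W$, that $U_2$ is independent of $U_1$, and that
\[
R_1=I(U_1;V_1),\qquad R_2=I(U_2;V_1,W|U_1)
\]
are positive. We also allow $U_1$ to be absent, with $R_1=0$. Let $X_1$ be linear in $(V_1,U_1)$ and $X_2$ linear in $(V_1,W,U_1,U_2)$, both meeting the power constraints. Then the following are simultaneously achievable: the minimum mean squared error (MMSE) of $V_j$ given $(U_1,U_2,Y_j)$ at each receiver $j$ for which
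\begin{equation}\label{eq:dec}
R_2<I(U_2;Y_j|U_1),\qquad R_1+R_2<I(U_1,U_2;Y_j),
\end{equation}
and the MMSE of $V_j$ given $Y_j$ at any other receiver. If $U_1$ is absent, transmitter 1 is uncoded, so the statement also covers \eqref{eq:p2p}.
\end{lemma}

\subsection{HDA Scheme}
\begin{lemma}\label{lem:hda}
Let $g,w\ge0$ and $\varepsilon>0$. There is a Gaussian $X_p$ of variance $w^2$, independent of $V_1$, for which the output $Y=gV_1+X_p+Z$, $Z\sim\mathcal N(0,1)$, has one of the following properties.
\begin{enumerate}
\item $X_p=wW$ and $\var(V_2|Y)=\Phi(g,w)$.
\item $X_p$ is linear in a nonsingular Gaussian triple $(V_1,W,U)$ such that $0<I(U;V_1,W)<I(U;Y)$ and $\var(V_2|U,Y)\le\Phi(g,w)+\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
If $\rho=0$, take $\omega=0$. Otherwise take, in the three cases of \eqref{eq:Phi} respectively,
\begin{equation}\label{eq:omega}
\omega=\frac{\rb g}{\rho},\qquad \omega=w,\qquad \omega=\frac{\rho(1+w^2)}{\rb g}.
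\end{equation}
In each case $0\le\omega\le w$ and $J(\omega)=\Phi(g,w)$. The first case uses $(\rho g+\rb\omega)^2=g^2+\omega^2$, and the others use \eqref{eq:gap} and \eqref{eq:J}.

Let $X_p=\omega W+X_h$, where $X_h$ is an independent Gaussian of variance $P_h=w^2-\omega^2$. Then
\[
D_0:=\var(V_2|Y)=1-(\rho g+\rb\omega)^2/\sigma^2=(1+P_h)J(\omega).
\]
If $P_h=0$, the first property holds. Otherwise, as in \cite{WNC,HN}, set
\[
U=X_h+\alpha(gV_1+\omega W)+\kappa V_2,\qquad \alpha=\frac{P_h}{1+P_h},\qquad \kappa>0 .
\]
The variable $U-\alpha Y-\kappa V_2=(1-\alpha)X_h-\alpha Z$ has variance $\alpha$ and is independent of $(V_1,W,Y)$. Hence
\[
\var(U|Y)=\alpha+\kappa^2D_0,\qquad \var(V_2|U,Y)=\big(1/D_0+\kappa^2/\alpha\big)^{-1}.
\]
Since $\var(U|V_1,W)=P_h<\var(U)$, the information inequalities hold when $\kappa^2D_0<P_h-\alpha=\alpha P_h$. As $\kappa^2$ increases to this limit, $\var(V_2|U,Y)$ tends to $D_0/(1+P_h)=J(\omega)$.
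\end{IEEEproof}

\subsection{Minimum Distortion at a Known SNR}
For \eqref{eq:p2p}, write $t_+=\max\{t,0\}$ and
\begin{equation}\label{eq:ellN}
\begin{gathered}
w(u)=\sqrt{P-u^2},\qquad t(u)=\rb(\sigma_S+u)-\rho\,w(u),\\
\ell_N(u)=\frac{N+t_+(u)^2}{N+P+\sigma_S^2+2\sigma_Su}.
\end{gathered}
\end{equation}
When $t(u)\ge0$, $\ell_N(u)$ is the distortion of the uncoded input $X=uV_1+w(u)W$. By \eqref{eq:Phi} and \eqref{eq:gap},
\begin{equation}\label{eq:agree}
\varphi_N(u)=\ell_N(u)\quad\text{whenever } w(u)t(u)\le\rho N .
\end{equation}
The following facts are proved in Appendix~\ref{app:ell}.

\begin{lemma}\label{lem:ell}
Let $0<\rho<1$.
\begin{enumerate}
\item[(a)] There is $u_N\in[0,\rho\sqrt P)$ such that $\ell_N$ decreases on $[0,u_N]$ and increases on $[u_N,\sqrt P]$. We have $t(u_N)>0$, and $u_N$ is nondecreasing in $N$. If $u_N>0$, then $t(u_N)\le\sigma_S\ell_N(u_N)/\rb$.
\item[(b)] $\varphi_N$ is nondecreasing on $[u_N,\sqrt P]$.
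\item[(c)] If $w(0)t(0)<\rho N$, then $w(u)t(u)<\rho N$ on $[0,u_N]$.
\end{enumerate}
\end{lemma}

\begin{corollary}\label{cor:p2p}
The minimum distortion for \eqref{eq:p2p} is
\[
\min_u\varphi_N(u)=\begin{cases}\rb^2/(1+P/N), & \rho(P+N)\le\rb\,\sigma_S\sqrt P,\\ \ell_N(u_N), & \text{otherwise.}\end{cases}
\]
\end{corollary}

\begin{IEEEproof}
Lemma~\ref{lem:p2p} gives the converse. For achievability, scale the noise to unit variance, send $X=uV_1+X_p$, and use Lemmas~\ref{lem:code} and~\ref{lem:hda}. The displayed condition is $w(0)t(0)\ge\rho N$. When it holds, $u=0$ is optimal by \eqref{eq:genie}. When it fails, $\rho>0$, and Lemma~\ref{lem:ell} with \eqref{eq:agree} gives the second line.
\end{IEEEproof}

\begin{remark}
Thus either the first bound in \eqref{eq:old} is tight or an uncoded scheme is optimal. For the values $\sigma_S=N=1$, $P=10$ used in \cite{HN}, the change occurs at $\rho\approx0.276$. The analog signal is $uV_1+\omega W=(\omega/\rb)V_2+(u-\rho\omega/\rb)V_1$. For $\rho>0$ the last coefficient is negative at the optimum in both cases, whereas \cite{HN} takes it nonnegative.
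\end{remark}

\section{Distortion Region in the Presence of SNR Mismatch}\label{sec:mis}
Suppose that the transmitter in \eqref{eq:p2p} knows only that $N\in[N_1,N_2]$, where $0<N_1\le N_2<\infty$, and that the receiver knows $N$. A profile $D(\cdot)$ is achievable if, for every $\varepsilon>0$, one encoder attains distortion at most $D(N)+\varepsilon$ at all these noise levels.

\begin{theorem}\label{th:mis}
Let $0<\rho<1$, and assume that
\begin{equation}\label{eq:cond}
w(u)t(u)\le\rho N_1\quad\text{for all }u\in[0,u_{N_2}].
\end{equation}
Then $D(\cdot)$ is achievable if and only if there is $u\in[u_{N_1},u_{N_2}]$ with $D(N)\ge\ell_N(u)$ for all $N\in[N_1,N_2]$. Condition \eqref{eq:cond} holds in particular if
\begin{equation}\label{eq:suff}
N_1\ge\frac{\rb\,\sigma_S\sqrt P}{\rho}\qquad\text{or}\qquad \frac{N_2}{N_1}\le\frac{\rho\rb\sqrt P}{\sigma_S}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
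For $u\ge u_{N_1}$ we have $t(u)>0$, so $X=uV_1+w(u)W$ attains $\ell_N(u)$ at every $N$.

Conversely, take any encoder and the number $u$ from Lemma~\ref{lem:p2p}. Let $N\in[N_1,N_2]$, so that $u_{N_1}\le u_N\le u_{N_2}$. If $u\le u_{N_2}$, then $\varphi_N(u)=\ell_N(u)$ by \eqref{eq:cond} and \eqref{eq:agree}. If in addition $u<u_{N_1}$, this is at least $\ell_N(u_{N_1})$ by Lemma~\ref{lem:ell}(a). If $u>u_{N_2}$, Lemma~\ref{lem:ell}(b) gives $\varphi_N(u)\ge\varphi_N(u_{N_2})=\ell_N(u_{N_2})$. Hence the point of $[u_{N_1},u_{N_2}]$ nearest to $u$ gives a lower bound for all $N$ at once. Compactness of this interval allows $\varepsilon\to0$.

For the first condition in \eqref{eq:suff}, note that $t$ is increasing. On $[0,u_{N_2}]$ we therefore have $t\le t(\rho\sqrt P)=\rb\sigma_S$, while $w\le\sqrt P$.

The second condition implies $t(0)<0$. So $t(u_0)=0$ for some $u_0\in(0,u_{N_2})$, and $\ell_{N_2}(u_{N_2})\le\ell_{N_2}(u_0)\le N_2/P$. By Lemma~\ref{lem:ell}(a), on $[0,u_{N_2}]$,
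\[
wt\le\sqrt P\;t(u_{N_2})\le\frac{\sigma_SN_2}{\rb\sqrt P}\le\rho N_1 .
\]
\end{IEEEproof}

For example, with $\sigma_S=1$, $P=10$ and $\rho=0.9$, the first condition covers every compact range of SNRs $P/N$ below $8$~dB. The second covers any fixed $[N_1,N_2]$ for large $P$. Under \eqref{eq:cond}, no digital or hybrid layer improves on the best uncoded tradeoff.

\section{JSCC for the Generalized Cognitive Radio Channel}\label{sec:cog}
We now turn to \eqref{eq:cog}. The primary encoder is arbitrary, so the interference at receiver 2 need not be Gaussian or memoryless. Lemma~\ref{lem:ob} still applies, since it uses only two mutual informations.

\subsection{Outer Bound}
\begin{lemma}\label{lem:cog}
For any $h_1,h_2$ and any achievable $(D_1,D_2)$, there are $Q\in[0,P_2]$ and $\theta\in[0,\pi]$ such that
\begin{equation}\label{eq:cogob}
D_1\ge\frac{1+\min\{h_2^2,1\}\,Q}{1+h_2^2Q+s_1^2},\qquad D_2\ge\Phi(s_2,\sqrt Q).
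\end{equation}
\end{lemma}

\begin{IEEEproof}
By continuity and compactness, it suffices to treat the distortions of a single code. Define $Q\ge0$ by
\begin{equation}\label{eq:Q}
h(X_2^n+Z_2^n|V_1^n)=\tfrac n2\log 2\pi e(1+Q).
\end{equation}
Since $X_1^n$ is a function of $V_1^n$, this says that $I(W^n;Y_2^n|V_1^n)=\frac n2\log(1+Q)$.

Let $X_c^n=\E[X_2^n|V_1^n]$. The maximum entropy bound gives $nQ\le\E\|X_2^n-X_c^n\|^2$. Hence $Q\le P_2$ and $\E\|X_c^n\|^2\le n(P_2-Q)$. By the Cauchy--Schwarz inequality, there is $\theta\in[0,\pi]$ with
\[
\tfrac1n\E\langle X_1^n,X_2^n\rangle=\tfrac1n\E\langle X_1^n,X_c^n\rangle=\sqrt{P_1(P_2-Q)}\cos\theta .
\]
Expanding the output powers now gives
\begin{equation}\label{eq:pow}
\tfrac1n\E\|Y_1^n\|^2\le1+h_2^2Q+s_1^2,\qquad \tfrac1n\E\|Y_2^n\|^2\le1+Q+s_2^2 .
\end{equation}
Thus $I(V_1^n,W^n;Y_2^n)\le\frac n2\log(1+s_2^2+Q)$, and Lemma~\ref{lem:ob} gives the bound on $D_2$.

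For receiver 1, we claim that
\begin{equation}\label{eq:epi}
h(Y_1^n|V_1^n)=h(h_2X_2^n+Z_1^n|V_1^n)\ge\tfrac n2\log2\pi e\big(1+\min\{h_2^2,1\}Q\big).
\end{equation}
This is immediate for $h_2=0$. For $|h_2|\ge1$, the channel $X_2\mapsto X_2+Z_2$ is a degraded version of $X_2\mapsto h_2X_2+Z_1$, so the claim follows from \eqref{eq:Q} and data processing.

For $0<|h_2|<1$, use the conditional entropy power inequality \cite{EK}: if $G^n\sim\mathcal N(0,\nu I)$ is independent of $(A^n,V_1^n)$, then
\[
e^{\frac2nh(A^n+G^n|V_1^n)}\ge e^{\frac2nh(A^n|V_1^n)}+2\pi e\nu .
\]
Taking $A^n=h_2(X_2^n+Z_2^n)$ and $\nu=1-h_2^2$ gives \eqref{eq:epi}.

Finally, $\frac n2\log(1/d_1)\le h(Y_1^n)-h(Y_1^n|V_1^n)$. Together with \eqref{eq:pow} and \eqref{eq:epi}, this is the bound on $D_1$.
\end{IEEEproof}

\subsection{Coding Scheme for Weak Interference}
The outer bound lets the common parts of the two inputs be only partly correlated. Yet meeting it with analog signals requires each receiver to see their sum as a clean copy of $V_1$. Two real multiples of $V_1$ are always fully correlated. Rotating pairs of samples meets both requirements.

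\begin{theorem}\label{th:weak}
Let $|h_2|\le1$, with $h_1\in\mathbb R$, $P_1,P_2\ge0$ and $0\le\rho<1$ arbitrary. A pair $(D_1,D_2)$ is achievable over \eqref{eq:cog} if and only if \eqref{eq:region} holds for some $Q\in[0,P_2]$ and $\theta\in[0,\pi]$. The whole region is achieved with an uncoded primary transmitter and a linear primary receiver.
\end{theorem}

\begin{IEEEproof}
Necessity is Lemma~\ref{lem:cog}. For sufficiency, group the samples in pairs and identify $\mathbb R^2$ with $\mathbb C$. Choose $\psi$ so that
\[
h_1\sqrt{P_1}+\sqrt{P_2-Q}\,e^{\mathrm i\theta}=s_2e^{\mathrm i\psi}.
\]
Construct $X_p$, and $U$ if needed, independently in the two coordinates by Lemma~\ref{lem:hda}, with $g=s_2$ and $w=\sqrt Q$. Send
\begin{equation}
X_1=\sqrt{P_1}\,V_1,\qquad X_2=\sqrt{P_2-Q}\,e^{\mathrm i\theta}V_1+e^{\mathrm i\psi}X_p .
\end{equation}
The power constraints hold because $X_p$ is independent of $V_1$.

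Receiver 1 observes a rotation of $s_1V_1$ in independent white noise of variance $1+h_2^2Q$ per coordinate. Its MMSE is the first expression in \eqref{eq:region}. Receiver 2 forms
\[
e^{-\mathrm i\psi}Y_2=s_2V_1+X_p+e^{-\mathrm i\psi}Z_2,
\]
which consists of two independent copies of the channel in Lemma~\ref{lem:hda}. Under the first property of that lemma, the scheme is linear and attains $\Phi(s_2,\sqrt Q)$. Under the second, apply Lemma~\ref{lem:code} with $q=2$, $U_1$ absent and $U_2=U$, and let $\varepsilon\to0$. Receiver 1 does not need to decode $U$.
\end{IEEEproof}

\subsection{Coding Scheme for Strong Interference}
For $|h_2|>1$, the bound \eqref{eq:cogob} has $1+Q$ in the numerator. Treating $X_p$ as noise would give $1+h_2^2Q$. We therefore let $W$ enter the channel only through a codeword that both receivers decode. The quantization error of $V_1$ is sent in analog form, scaled so that it cancels from the estimation error at receiver 2.

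Negating $X_2$ and $Y_2$ changes the signs of both gains, so we may take $h_2>1$. Fix $Q\in(0,P_2]$ with $c:=h_1\sqrt{P_1}+\sqrt{P_2-Q}\ne0$. Take $s_1$ at $\theta=0$ and define
\begin{gather}
\sigma_1^2=1+h_2^2Q+s_1^2,\qquad \sigma_2^2=1+Q+c^2,\qquad \alpha=\frac Q{1+Q},\qquad \eta=\frac{s_1}{c},\nonumber\\
k=\frac{\rho^2(1+Q)^3}{\rb^2Q^2},\qquad
L=\frac{\sigma_1^2}{1+Q}-k\left[\frac{\alpha^2}{Q}+(\eta-h_2\alpha)^2\right].\label{eq:L}
\end{gather}

\begin{theorem}\label{th:strong}
In this setting, suppose that
\begin{equation}\label{eq:three}
L>1,\qquad (1+h_2^2Q)L+\eta^2k\ge\sigma_1^2,\qquad (1+Q)L+k\le\sigma_2^2 .
\end{equation}
Then the pair
\begin{equation}\label{eq:pair}
(D_1,D_2)=\left(\frac{1+Q}{\sigma_1^2},\ \frac{\rb^2}{1+Q}\right)
\end{equation}
is achievable and Pareto optimal. If $\sigma_2>\sigma_1$, there is $\rho_0>0$, depending on the channel and on $Q$, such that \eqref{eq:three} holds for all $\rho\in[0,\rho_0]$.
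\end{theorem}

\begin{IEEEproof}
\emph{Construction.} Split $V_1=\widetilde V+E$ into independent Gaussians with $\var(E)=1/L$, both independent of $W$. Let $F=\sqrt k\,E$ and $f=\var(F)=k/L$. The first and third conditions give $f<c^2$. Take $0<\omega<\omega_0:=Q/\sqrt{1+Q}$. Let $C\sim\mathcal N(0,1)$ and $X_h\sim\mathcal N(0,Q-\omega^2)$ be independent of each other and of the preceding variables. Set
\begin{align*}
A&=\sqrt{1-f/c^2}\,C+F/c, & X_p&=\omega W+X_h,\\
U_1&=(\widetilde V,C), & U_2&=X_p+\alpha F,\\
X_1&=\sqrt{P_1}\,A, & X_2&=\sqrt{P_2-Q}\,A+X_p .
\end{align*}
This design has the form required by Lemma~\ref{lem:code}. The outputs are $Y_1=s_1A+h_2X_p+Z_1$ and $Y_2=cA+X_p+Z_2$, with variances $\sigma_1^2$ and $\sigma_2^2$. Since $Q-\omega_0^2=\alpha$,
\[
R_1=\tfrac12\log L,\qquad R_2=\tfrac12\log\frac{Q+\alpha^2f}{Q-\omega^2}<R^*:=\tfrac12\log\frac{Q+\alpha^2f}{\alpha}.
\]
We have $\var(Y_1|U_1)=1+h_2^2Q+\eta^2f$ and $\var(Y_2|U_1)=1+Q+f$. So the last two conditions in \eqref{eq:three} say that
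\begin{equation}\label{eq:sand}
I(U_1;Y_1)\le R_1\le I(U_1;Y_2).
\end{equation}

\emph{Receiver 2.} The variable $U_2-\alpha(F+X_p+Z_2)=(1-\alpha)X_p-\alpha Z_2$ has variance $\alpha$ and is independent of $(U_1,Y_2)$. Hence $I(U_2;Y_2|U_1)=R^*$, and \eqref{eq:dec} follows from \eqref{eq:sand}. The choice of $k$ gives $\rb\alpha\sqrt k=\rho\sqrt{1+Q}$, so
\[
V_2-\rho\widetilde V-\frac{\rb\,U_2}{\sqrt{1+Q}}=\rb\left(W-\frac{X_p}{\sqrt{1+Q}}\right).
\]
The variance of this error tends to $\rb^2/(1+Q)$ as $\omega\uparrow\omega_0$.

\emph{Receiver 1.} Given $(U_1,U_2)$, the unknown part of $Y_1$ is $(\eta-h_2\alpha)\sqrt k\,E+Z_1$. Therefore
\begin{align}
\var(E|U_1,U_2)^{-1}&=L+k\alpha^2/Q=L(Q+\alpha^2f)/Q,\label{eq:e1}\\
\var(E|U_1,U_2,Y_1)^{-1}&=L+k\alpha^2/Q+k(\eta-h_2\alpha)^2=\sigma_1^2/(1+Q).\label{eq:e2}
\end{align}
The ratio of \eqref{eq:e2} to \eqref{eq:e1} equals $\var(Y_1|U_1,U_2)$. It follows that $I(U_1,U_2;Y_1)=R_1+R^*$, and then \eqref{eq:sand} gives $I(U_2;Y_1|U_1)\ge R^*$. Thus \eqref{eq:dec} holds at receiver 1 as well. By \eqref{eq:e2}, its distortion is $(1+Q)/\sigma_1^2$.

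\emph{Optimality.} As a function of $Q$,
\[
\sigma_1^2(Q)=1+P_1+h_2^2P_2+2h_2\sqrt{P_1(P_2-Q)}
\]
is nonincreasing. By Lemma~\ref{lem:cog} and \eqref{eq:genie}, every achievable pair satisfies $D_1\ge(1+Q')/\sigma_1^2(Q')$ and $D_2\ge\rb^2/(1+Q')$ for some $Q'$. The first bound strictly increases with $Q'$ and the second strictly decreases. So neither coordinate of \eqref{eq:pair} can be lowered without raising the other.

Finally, at $\rho=0$ we have $k=0$ and $L=\sigma_1^2/(1+Q)$. If $\sigma_2>\sigma_1$, all three inequalities in \eqref{eq:three} are then strict, and they persist for small $\rho$.
\end{IEEEproof}

\subsection{Discussion and Numerical Examples}
\emph{1. Special cases.} If $h_1h_2\ge0$, one $\theta\in\{0,\pi\}$ maximizes both $s_1$ and $s_2$, so no rotation is needed. Taking $h_2=0$, $h_1^2P_1=\sigma_S^2$ and $P_2=P$ in Theorem~\ref{th:weak} gives the value in Corollary~\ref{cor:p2p} for $N=1$. That value therefore remains optimal even if $S^n$ may be replaced by any function of $S^n$ with the same power. Taking $P_1=0$ recovers the broadcast region of \cite{BLT,TDS}.

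For $h_1=h_2=1$, the two outputs have the same joint law with the sources, so one receiver can run both decoders. The multiple access channel in which encoder 2 knows both sources thus has the distortion region
\[
\bigcup_{0\le Q\le P_2}\left\{D_1\ge\frac{1+Q}{1+Q+s^2},\ \ D_2\ge\Phi(s,\sqrt Q)\right\},\qquad s=\sqrt{P_1}+\sqrt{P_2-Q}.
\]

\emph{2. Weak interference.} Let $h_1\ge0$ and $0<h_2\le1$. The outer bound of \cite{HN} is \eqref{eq:region} at $\theta=0$, with $\Phi$ replaced by $\rb^2/(1+Q)$. Its $D_1$ coordinate strictly increases with $Q$. By the equality case of \eqref{eq:genie}, its point with parameter $Q$ is achievable if and only if
\[
\rho(1+Q)\le\rb\,\sqrt Q\,\big(h_1\sqrt{P_1}+\sqrt{P_2-Q}\big).
\]
In the example $h_1=h_2=0.5$, $P_1=P_2=1$ of \cite{HN}, the point with $Q=0.5$ has $D_1\approx0.380$ and $D_2=\rb^2/1.5$. It is achievable up to $\rho\approx0.495$ and not beyond.

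\emph{3. Very strong interference.} This regime is defined by $|h_2|\ge1$ and $|h_1\sqrt{P_1}\pm\sqrt{P_2}|\ge|\sqrt{P_1}\pm h_2\sqrt{P_2}|$ for both signs. The difference $\sigma_2^2-\sigma_1^2$ is affine in $\E[X_1X_2]$. Hence $\sigma_2>\sigma_1$ for every $Q$ when these inequalities are strict. There, Theorem~\ref{th:strong} gives a scheme of the kind requested in \cite{HN}, and the scheme stays on their outer bound over a range of $\rho$.

The range can be wide. For $P_1=10$, $P_2=Q=1$ and $h_1=h_2=1.5$, we have $k=8\rho^2/\rb^2$ and $L=53/8-37k/144$, and \eqref{eq:three} reduces to $k\le21.2$. So $(8/53,\ (1-\rho^2)/2)$ is an optimal pair for every $\rho\le0.85$.

\section{Conclusions}\label{sec:con}
We have determined the distortion region of the bandwidth-matched Gaussian cognitive radio channel with correlated sources throughout the weak interference regime. This closes the gap between the bounds of \cite{HN} in that regime and in their point-to-point problem. The same converse gives the exact SNR mismatch tradeoff under \eqref{eq:cond}, and a two-layer scheme gives optimal pairs in strong interference under \eqref{eq:three}. We have not determined the mismatch region when \eqref{eq:cond} fails, or the full region for $|h_2|>1$.

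\appendices
\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
Call a sequence of $n$ vectors $\delta$-typical if its empirical second-moment matrix is entrywise within $\delta$ of the intended covariance. Let $(U,B)$ be Gaussian with nonsingular covariance. Then $\frac1n\log[p(u^n|b^n)/p(u^n)]$ is an affine function of the empirical matrix, equal to $I(U;B)$ at the true covariance. For $U^n$ drawn i.i.d.\ from its marginal, a change of measure gives a constant $K$ such that, for every $b^n$,
\begin{equation}\label{eq:pack}
\Pr\{(U^n,b^n)\text{ is $\delta$-typical}\}\le e^{-n(I(U;B)-K\delta)}.
\end{equation}
Suppose that the empirical matrix of $b^n$ converges to the covariance of $B$. By Chebyshev's inequality, the pair is then $\delta$-typical under $p(\cdot|b^n)$ with probability tending to one. The same change of measure gives
\begin{equation}\label{eq:cover}
\Pr\{(U^n,b^n)\text{ is $\delta$-typical}\}\ge(1-o(1))\,e^{-n(I(U;B)+K\delta)}.
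\end{equation}

\emph{Codebook generation.} Choose $R_1'>R_1$ and $R_2'>R_2$ so that \eqref{eq:dec} still holds at the decoding receivers. Independently draw $U_1^n(m)$ for $m\le e^{nR_1'}$, and $U_2^n(m,l)$ for $l\le e^{nR_2'}$, from the marginals. If $U_1$ is absent, omit the first layer.

\emph{Encoding.} Both transmitters choose the first $m$ for which $(U_1^n(m),V_1^n)$ is typical. By \eqref{eq:cover}, the search succeeds with probability tending to one for each small fixed tolerance. It therefore also does so for a tolerance that tends to zero slowly enough. Since $W^n$ is independent of this search, the empirical matrix of $(V_1^n,W^n,U_1^n(m))$ converges in probability to its intended value.

Transmitter 2 then chooses the first $l$ for which $U_2^n(m,l)$ is typical with this triple, using a second slowly vanishing tolerance. This succeeds because $R_2'>R_2=I(U_2;V_1,W,U_1)$. A failed search returns index 1.

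The transmitters apply the given linear maps. An input that involves a codeword is scaled down to its power limit if it exceeds that limit, and the scale factor tends to one in probability. As the noises are independent of the inputs, the empirical matrix of the sources, chosen codewords and outputs converges in probability to the single-letter covariance.

\emph{Decoding.} A decoding receiver looks for the unique pair of codewords typical with $Y_j^n$. Its tolerance vanishes slowly enough that the chosen pair passes with probability tending to one.

On the event that both searches succeed, condition on the sources, the noises, the chosen indices and the chosen codewords. This fixes $Y_j^n$. The other codewords remain independent. Each has either its original law or that law conditioned on failing one typicality test. By \eqref{eq:pack} and the positivity of the rates, such a failure has probability at least $1/2$ for large $n$. Each conditional law is thus at most twice the original one. The union bound and \eqref{eq:pack} show that some wrong pair passes with probability at most
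\[
2e^{n(R_2'-I(U_2;Y_j|U_1)+o(1))}+4e^{n(R_1'+R_2'-I(U_1,U_2;Y_j)+o(1))}\longrightarrow0 .
\]

\emph{Estimation.} Each receiver applies its linear MMSE map letter by letter. A decoding receiver also scales its estimate down to empirical power one if necessary. This does not change the limit, since an MMSE estimate has power at most one. The empirical distortions converge in probability to the stated values.

They are also uniformly integrable, being bounded by a constant times one plus the empirical powers of the sources and noises. Hence they converge in $L^1$. Averaging the sum of the two absolute deviations over codebooks shows that one fixed codebook serves both receivers. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:ell}}\label{app:ell}
(a) Put $T(u)=P+\sigma_S^2+2\sigma_Su$. The derivative $t'=\rb+\rho u/w$ is positive and increasing. The sign of $\ell_N'$ is that of the continuous function
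\[
m_N=t_+t'\,(N+T)-\sigma_S(N+t_+^2)=(N+T)\,(t_+t'-\sigma_S\ell_N).
\]
Where $t\le0$, we have $m_N=-\sigma_SN<0$. Where $t>0$, we have $m_N'=(tt')'(N+T)>0$. Also $m_N\to\infty$ as $u\uparrow\sqrt P$. Let $u_N$ be the least $u\ge0$ with $m_N(u)\ge0$. Then $\ell_N$ has the stated monotonicity, and $t(u_N)>0$.

Since $t^2<T$, the value $\ell_N(u)$ is less than one and increases with $N$. The second form of $m_N$ then shows that $u_N$ is nondecreasing in $N$. At $u=\rho\sqrt P$ we have $t=\rb\sigma_S$ and $t'=1/\rb$. So $m_N>0$ there, and $u_N<\rho\sqrt P$. If $u_N>0$, then $tt'=\sigma_S\ell_N$ at $u_N$, and $t'\ge\rb$ gives the last assertion.

(b) Let $G_N(u)=\rb^2N/(N+P-u^2)$. On $[u_N,\sqrt P]$, both $\ell_N$ and $G_N$ are continuous and nondecreasing. The continuous function $\varphi_N$ equals one of them at each point. If it equals different ones at two points, then by connectedness all three functions agree at some point between them. Hence $\varphi_N$ is nondecreasing.

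(c) Otherwise $wt=\rho N$ at some $u\in(0,u_N]$. Near this point $t>0$, and \eqref{eq:gap} gives
\[
\ell_N-G_N=\frac{(\rho N-wt)^2}{(N+w^2)(N+T)} .
\]
Thus $\ell_N'(u)=G_N'(u)>0$. This contradicts $m_N\le0$ on $(0,u_N]$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{HN} Y.-C. Huang and K. R. Narayanan, ``Joint source-channel coding with correlated interference,'' arXiv:1009.0304.
\bibitem{Costa} M. H. M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, 1983.
\bibitem{WNC} M. P. Wilson, K. Narayanan, and G. Caire, ``Joint source channel coding with side information using hybrid digital analog codes,'' arXiv:0802.3851.
\bibitem{AAC} A. Abou Saleh, F. Alajaji, and W.-Y. Chan, ``Source-channel coding for fading channels with correlated interference,'' \emph{IEEE Trans. Commun.}, 2014.
\bibitem{SCCK} A. Sutivong, M. Chiang, T. M. Cover, and Y.-H. Kim, ``Channel capacity and state estimation for state-dependent Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2005.
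\bibitem{TBS} C. Tian, B. Bandemer, and S. Shamai, ``Gaussian state amplification with noisy observations,'' \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{BLT} S. I. Bross, A. Lapidoth, and S. Tinguely, ``Broadcasting correlated Gaussians,'' \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{TDS} C. Tian, S. Diggavi, and S. Shamai, ``The achievable distortion region of bivariate Gaussian source on Gaussian broadcast channel,'' arXiv:1006.0644.
\bibitem{SCT} L. Song, J. Chen, and C. Tian, ``Broadcasting correlated vector Gaussians,'' arXiv:1503.02927.
\bibitem{BL} S. I. Bross and Y. Laufer, ``Sending a bivariate Gaussian source over a Gaussian MAC with unidirectional conferencing encoders,'' arXiv:1512.08540.
\bibitem{WVA} W. Wu, S. Vishwanath, and A. Arapostathis, ``Capacity of a class of cognitive radio channels: Interference channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, 2007.
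\bibitem{JV} A. Jovi\v{c}i\'c and P. Viswanath, ``Cognitive radio: An information-theoretic perspective,'' \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem{MYK} I. Mari\'c, R. D. Yates, and G. Kramer, ``Capacity of interference channels with partial transmitter cooperation,'' \emph{IEEE Trans. Inf. Theory}, 2007.
\bibitem{RTD} S. Rini, D. Tuninetti, and N. Devroye, ``Inner and outer bounds for the Gaussian cognitive interference channel and new capacity results,'' arXiv:1010.5806.
\bibitem{MLK} P. Minero, S. H. Lim, and Y.-H. Kim, ``A unified approach to hybrid coding,'' \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\end{thebibliography}
\end{document}
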